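# The Local Structure and the Sard Property of an Expected Residual Function for Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stochastic linear complementarity problem in $n$ variables with square integrable data, the *Fischer–Burmeister* expected residual function is known to be $SC^1$. We ask which functions arise in this way. Up to a positive factor and an additive constant, we characterize them exactly on cubes inside the open orthant and on cubes inside a facet. We then find the sharp bound on the Hausdorff dimension of the stationary values of expected residual minimization. These values form a null set for all square integrable data if and only if $n\le3$. The threshold becomes $n\le4$ when the matrix has a finite third moment or is bounded, and $n\le7$ when it is deterministic. Beyond each threshold the stationary values can fill an interval.

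**Keywords:** Stochastic complementarity problems; Expected residual function; $SC^1$ property; Sard property; Hausdorff dimension

## 1 Introduction

Given a random matrix $M(\omega)\in\Re^{n\times n}$ and a random vector $q(\omega)\in\Re^n$ on a probability space $(\Omega,\mathcal F,\rho)$, the stochastic linear complementarity problem (SLCP) asks for $x$ with

$$x\ge0,\quad F(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x^TF(x,\omega)=0. \tag{1}$$

A single $x$ seldom works for all $\omega$, so Chen and Fukushima [5] replaced (1) by an expected residual minimization (ERM) problem. For the Fischer–Burmeister function it reads

$$\min_{x\in\Re^n_+}\ G_{\rm FB}(x):=\sum_{i=1}^nE\,\psi(x_i,F_i(x,\omega)),\qquad \psi(a,b):=\big(\sqrt{a^2+b^2}-a-b\big)^2. \tag{2}$$

For $2\le p\le\infty$ we use the following assumption.

**(A$_p$)** $E\|q\|^2<\infty$ and $E\|M\|^p<\infty$. For $p=\infty$, the latter means that $M$ is bounded.

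We call the SLCP *strongly monotone* if $x^TM(\omega)x\ge c\|x\|^2$ for some $c>0$ and all $x,\omega$.

Existence and robustness of ERM solutions are treated in [5, 6]. Ling, Qi, Zhou and Caccetta [11, Corollary 1] proved that under (A$_2$) the function $G_{\rm FB}$ is $SC^1$, that is, it has a semismooth gradient. We ask the converse question: which functions are expected residual functions? A natural test of any answer is what it says about the set of stationary values

$$\Sigma:=\{G_{\rm FB}(x):\ x\ge0,\ \nabla G_{\rm FB}(x)\ge0,\ x^T\nabla G_{\rm FB}(x)=0\}.$$

We say that $G_{\rm FB}$ has the *Sard property* if $\Sigma$ has Lebesgue measure zero. Hypotheses of this kind enter the convergence theory of stochastic approximation [7]. For finite $\Omega$, the function $G_{\rm FB}$ is semialgebraic and $\Sigma$ is finite. The $SC^1$ property alone gives the Sard property only for $n\le2$, because of Whitney's examples [14].

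Theorems 1 and 2 identify the expected residual functions, up to a positive factor and an additive constant, on cubes inside the open orthant and inside a facet. Theorem 2 also shows that every nonempty compact subset of an open facet is the solution set of (2) for a strongly monotone SLCP with bounded data. Theorems 3 and 4 give the following table, in which $E\|q\|^2<\infty$ throughout.

| Matrix $M$ | Supremum of $\dim_H\Sigma$ | Sard property always holds if and only if |
|---|---|---|
| finite $p$-th moment, $2\le p<\infty$ | $\min\{1,\max\{\frac{n-1}3,\frac n{p+1}\}\}$ | $n\le3$, or $n=4$ and $p\ge3$ |
| bounded | $\min\{1,\frac{n-1}3\}$ | $n\le4$ |
| deterministic | $\min\{1,\frac13\lfloor\frac n2\rfloor\}$ | $n\le7$ |

The closest results on critical values of expectations that we know are those of Bolte, Le and Pauwels [3], who require the distribution to be tame, and of Wojtowytsch [15], who discusses a Morse–Sard condition for averages of rectified linear functions and verifies it in dimension two.

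Several of our tools are borrowed. The space $\mathcal R$ below, and the Fourier argument showing that it contains the smooth functions, come from neural network approximation [1, 10, 12]. Taylor's formula is used in [9] to pass between activation functions, much as in Lemma 1. The covering argument in Lemma 5 follows Yomdin [16], and the addition of Cantor sets in Lemma 6 is classical [8].

We shall use two known results.

**Proposition 1** [16] *Let $P$ be a polynomial of degree at most $k$, let $I\subset\Re^d$ be a cube of side $r$, and let $\varepsilon\ge0$. Then $P(\{x\in I:\|\nabla P(x)\|\le\varepsilon\})$ can be covered by $C(d,k)$ closed intervals of length $\varepsilon r$.*

**Proposition 2** [4] *Suppose that $f\in C^1(\Re^d)$ has compact support and that its distributional derivatives of order $d$ are finite measures. Then the critical values of $f$ form a null set.*

We write $t_\pm=\max\{\pm t,0\}$. The letter $C$ denotes constants that may change from line to line, and $\mathcal Q$ denotes the polynomials of degree at most two, with any fixed norm. Note that $\psi(0,b)=4b_-^2$, and that $\psi(a,0)=0$ for $a\ge0$. Since $\psi$ is positively homogeneous of degree two and smooth off the origin,

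$$\|D^j\psi(a,b)\|\le C_j(|a|+|b|)^{2-j},\qquad (a,b)\ne(0,0). \tag{3}$$

## 2 The Local Structure of $G_{\rm FB}$

We give the affine functions $\ell$ on $\Re^d$ the Euclidean norm of their coefficients, and denote the unit sphere by $\mathbb S$. For a closed cube $B\subset\Re^d$, let $\mathcal R(B)$ consist of the functions

$$f(x)=\int_{\mathbb S}\ell(x)_+^2\,d\nu(\ell),\qquad x\in B, \tag{4}$$

where $\nu$ is a finite signed measure. This is a Banach space when $\|f\|_{\mathcal R}$ is the infimum of the total variation of $\nu$. Let $\mathcal R_0(B)$ be the closure of $C^\infty(B)$ in $\mathcal R(B)$.

**Remark 1.** (i) The identity $\ell^2=\ell_+^2+(-\ell)_+^2$ shows that $\mathcal Q\subset\mathcal R(B)$. It also shows that every $f\in\mathcal R(B)$ can be written as

$$f=Q+\int_{\mathbb S}\ell_+^2\,d\nu,\qquad Q\in\mathcal Q,\quad\nu\ge0,\quad\|Q\|+\nu(\mathbb S)\le C\|f\|_{\mathcal R}. \tag{5}$$

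(ii) If $u$ is a function of one variable and $e$ is a unit vector, Taylor's formula gives $\|u(e^Tx)\|_{\mathcal R}\le C\|u\|_{C^3}$. Applying this to each term of the Fourier series of a periodic extension, we see that $C^{d+4}(B)$ embeds continuously in $\mathcal R(B)$.

(iii) The norm of $\mathcal R(B)$ controls the $C^{1,1}$ norm and the total variation of the Hessian, since these are uniformly bounded for $\ell_+^2$, $\ell\in\mathbb S$. Hence $\mathcal R_0(B)\subset C^2(B)$. For $d=1$, the space $\mathcal R(B)$ consists of the $C^{1,1}$ functions whose second derivative has bounded variation, and $\mathcal R_0(B)$ of those whose second derivative is absolutely continuous.

**Lemma 1** *Let $\kappa(v):=\frac34(1-v)(1+v^2)^{-5/2}$. For $a\ge0$ and $b\in\Re$,*

$$\psi(a,b)=a^2+4\int_\Re(av-b)_+^2\,\kappa(v)\,dv. \tag{6}$$

*Consequently, under (A$_2$), $G_{\rm FB}$ has a representation (4) on $\Re^n_+$ and on each of its faces.*

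**Proof.** Put $h(u):=\psi(1,u)=2+2u+2u^2-2(1+u)\sqrt{1+u^2}$. Direct calculation gives

$$h'''=-8\kappa,\qquad\int\kappa=1,\qquad\int(1+v^2)|\kappa(v)|\,dv<\infty. \tag{7}$$

The functions $h(u)$ and $1+4\int(v-u)_+^2\kappa(v)\,dv$ have the same third derivative, and both tend to $1$ as $u\to+\infty$. So they are equal. Homogeneity gives (6) for $a>0$, and $\int\kappa=1$ gives it for $a=0$.

By (6) and (7), $\psi(x_i,\ell(x))$ has a representation (4) on $\Re^n_+$ with total variation at most $C(1+\|\ell\|)^2$. Taking expectations proves the last assertion. ∎

In the rest of this section, cubes have the form $[\alpha,\beta]^d$ with $0<\alpha<\beta$. We need three facts about functions of $t\in[\alpha,\beta]$. The two limits below hold in $C^N[\alpha,\beta]$ for every $N$.

First, uniformly for bounded $b$,

$$\psi(t/\lambda,b)\to4b_-^2\qquad(\lambda\to\infty). \tag{8}$$

Indeed, by (3) every $t$-derivative of positive order is $O(1/\lambda)$.

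Second, $h$ is analytic and $h(u)=u^2-u^3+O(u^4)$. Thus $S_\gamma(t):=\psi(t,\gamma+\gamma^3t)$ satisfies

$$\gamma^{-3}\big(\gamma^2-S_\gamma(t)\big)\to1/t\qquad(\gamma\downarrow0). \tag{9}$$

Third, $1/t=\int_0^\infty3\tau^{-4}(\tau-t)_+^2\,d\tau$. Let $w$ be the product of $3\tau^{-4}$ with a smooth cutoff that takes values in $[0,1]$, has compact support in $(0,\infty)$, and equals $1$ on $[\alpha,\beta]$. Then

$$\frac1t=\int(\tau-t)_+^2w(\tau)\,d\tau+Q_0(t),\qquad Q_0(t):=\int_\beta^\infty(\tau-t)^2\big(3\tau^{-4}-w(\tau)\big)d\tau. \tag{10}$$

Here $Q_0$ is a positive definite quadratic form in $(1,t)$.

For finite positive measures $\mu=(\mu_1,\dots,\mu_n)$ on the affine functions and $2\le p<\infty$, set

$$G_\mu(x):=\sum_i\int\psi(x_i,\ell(x))\,d\mu_i(\ell),\qquad|\mu|_p:=\sum_i\int(1+\|\ell\|)^p\,d\mu_i(\ell).$$

Let $\mathcal K_p$ be the convex cone of functions on $B=[\alpha,\beta]^n$ that equal a constant plus some $G_\mu$ with $|\mu|_p<\infty$.

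For each $f\in\mathcal K_p$ there is an SLCP satisfying (A$_p$) with $G_{\rm FB}=c+\varepsilon f$ on $B$, for some $c\in\Re$ and $\varepsilon>0$. To obtain it, take $\varepsilon$ small and complete each $\varepsilon\mu_i$ to a probability measure by an atom at $\ell=0$. Then draw the rows $F_i$ independently from these measures.

**Lemma 2** *Let $X$ be a normed space with continuous inclusions $C^N(B)\subset X\subset C(B)$ for some $N$. Suppose that every $u\in X$ can be written as*

$$u=G_\mu+Q+u_1,\qquad Q\in\mathcal Q,\quad|\mu|_p+\|Q\|\le C\|u\|_X,\quad\|u_1\|_X\le\tfrac12\|u\|_X. \tag{11}$$

*Then $X\subset\mathcal K_p$.*

**Proof.** Iterate (11) and sum the uniformly convergent series. This gives

$$u=G_\mu+Q,\qquad|\mu|_p+\|Q\|\le2C\|u\|_X. \tag{12}$$

It remains to prove that $\mathcal Q\subset\mathcal K_p$. Let $\overline{\mathcal K}$ be the closure of $\mathcal K_p\cap C^N(B)$ in $C^N(B)$.

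If $\ell>0$ on $B$, then $\psi(x_1,-\lambda\ell)/(4\lambda^2)\to\ell^2$ in $C^N(B)$ as $\lambda\to\infty$, so $\ell^2\in\overline{\mathcal K}$. For arbitrary affine $\ell$,

$$\ell=\lim_{t\to\infty}\frac{(\ell+t)^2-t^2}{2t},\qquad\ell^2=(\ell+t)^2-2t\ell-t^2.$$

Hence $\overline{\mathcal K}$ contains all affine functions and all convex quadratics.

By (9), $-1/x_i\in\overline{\mathcal K}$. By (8),

$$\frac1{4\lambda^2}\int\psi(x_i,\lambda(x_i-\tau))w(\tau)\,d\tau=\frac14\int\psi(x_i/\lambda,b)\,w(x_i-b)\,db\ \to\ \int(\tau-x_i)_+^2w(\tau)\,d\tau$$

in $C^N(B)$. So (10) gives $-Q_0(x_i)\in\overline{\mathcal K}$. Every quadratic is a convex quadratic minus a positive multiple of $\sum_iQ_0(x_i)$. Therefore $\mathcal Q\subset\overline{\mathcal K}$.

Any $Q_1\in\mathcal Q$ is thus of the form $g+u$, with $g\in\mathcal K_p$ and $\|u\|_X$ as small as we wish. By (12), $Q_1-Q\in\mathcal K_p$ for a small $Q\in\mathcal Q$. So $\mathcal K_p\cap\mathcal Q$ is a dense convex subset of the finite-dimensional space $\mathcal Q$, and hence equals $\mathcal Q$. ∎

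**Theorem 1** *Let $B=[\alpha,\beta]^n$ and $f:B\to\Re$. There exist an SLCP satisfying (A$_2$) and constants $c\in\Re$, $\varepsilon>0$ with $G_{\rm FB}=c+\varepsilon f$ on $B$ if and only if $f\in\mathcal R_0(B)$.*

**Proof.** Put $N=n+4$. The function $\psi(x_i,\ell(x))$ is smooth on $B$ and depends continuously on $\ell$ in $C^N(B)$. Its norm in $\mathcal R(B)$ is at most $C(1+\|\ell\|)^2$. Under (A$_2$), the expectation in (2) is therefore a Bochner integral in $\mathcal R_0(B)$. This proves necessity.

For sufficiency we verify (11) with $X=\mathcal R_0(B)$ and $p=2$. Let $\|u\|_{\mathcal R}=1$, and choose a smooth function within distance $1/4$ of $u$. By (5) it equals $Q+g$, where $g=\int\ell_+^2\,d\nu$ is smooth on $B$, $\nu\ge0$, and $\|Q\|+\nu(\mathbb S)\le C$.

Let $\chi$ be a smooth probability density supported in $B$. For $0<\delta<1\le\lambda$ define

$$G_\mu(x):=\frac1{4\lambda^2}\iint\psi\big(x_1,-\lambda\ell((1-\delta)x+\delta y)\big)\chi(y)\,dy\,d\nu(\ell).$$

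This function is smooth on $B$, and $|\mu|_2\le C$ independently of $\delta$ and $\lambda$. A change of variables gives

$$G_\mu(x)=\frac1{4\delta^n}\iint\psi(x_1/\lambda,-\ell(z))\,\chi\Big(\frac{z-(1-\delta)x}\delta\Big)dz\,d\nu(\ell).$$

By (8), as $\lambda\to\infty$ this converges in $C^N(B)$ to $\int g((1-\delta)x+\delta y)\chi(y)\,dy$. The latter converges to $g$ in $C^N(B)$ as $\delta\downarrow0$. By Remark 1(ii), we can therefore arrange that $\|G_\mu-g\|_{\mathcal R}\le1/4$. Then (11) holds, and Lemma 2 gives $\mathcal R_0(B)\subset\mathcal K_2$. ∎

On a facet the whole space $\mathcal R$ occurs, even for very well behaved problems. We write $x=(y,z)\in\Re^{n-1}\times\Re$.

**Theorem 2** *Let $n\ge2$, $B=[\alpha,\beta]^{n-1}$ and $f:B\to\Re$. The following are equivalent.*

*(i) $f\in\mathcal R(B)$.*

*(ii) $G_{\rm FB}(\cdot,0)=c+\varepsilon f$ on $B$ for some SLCP satisfying (A$_2$) and some $c\in\Re$, $\varepsilon>0$.*

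*(iii) The identity in (ii) holds for a strongly monotone SLCP with bounded $M$ and $q$, for which $\partial_zG_{\rm FB}>0$ on $B\times\{0\}$.*

*Moreover, for every nonempty compact $K\subset(0,\infty)^{n-1}$, there is a strongly monotone SLCP with bounded $M$ and $q$ for which the set of global solutions of (2) is $K\times\{0\}$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 1. Assume (i).

Let $\mathcal P\subset\mathcal R(B)$ be the cone of functions (4) with $\nu\ge0$. We claim that $\sum_i1/y_i$ is an interior point of $\mathcal P$. By (5) and (10), a small perturbation of it equals an element of $\mathcal P$ plus $\sum_iQ_0(y_i)+Q$, with $Q\in\mathcal Q$ small. This last quadratic is a positive definite form in $(1,y)$. It is thus a sum of squares of affine functions and lies in $\mathcal P$, which proves the claim.

By (9), we can fix $\gamma>0$ such that $c-S$ is interior to $\mathcal P$, where

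$$S(y):=\sum_{i<n}S_\gamma(y_i),\qquad c:=(n-1)\gamma^2.$$

The set $Y:=\{y\ge0:S(y)\le c\}$ is compact and contains $B$. Fix $A$ with $y_1\le A-1$ on $Y$. We use scenarios of two types:

$$\begin{aligned}
&\text{(I)}&&F_i=\gamma+\gamma^3y_i\ \ (i<n),\qquad F_n=Dz-\ell(y);\\
&\text{(II)}&&F_1=y_1-A-Lz,\qquad F_i=y_i\ \ (1<i<n),\qquad F_n=L^2z.
\end{aligned}$$

Here $\ell$ is a random affine function with bounded coefficients. The two types have probabilities $1/(1+\eta)$ and $\eta/(1+\eta)$, so that

$$H:=(1+\eta)G_{\rm FB}=G_{\rm I}+\eta G_{\rm II},$$

where $G_{\rm I}$ and $G_{\rm II}$ are the conditional expected residuals.

We have $G_{\rm I}(y,0)=S(y)+4E\,\ell(y)_+^2$. The function $G_{\rm II}(\cdot,0)$ is smooth on $B$ and does not depend on $L$. Fix $\varepsilon,\eta>0$ so small that

$$c-S+\varepsilon f-\eta G_{\rm II}(\cdot,0)\in\mathcal P.$$

After normalizing a representing measure and rescaling $\ell$, this function equals $4E\,\ell_+^2$ on $B$. Then $H(\cdot,0)=c+\varepsilon f$ on $B$, whatever $D$ and $L$ are.

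Fix $D$ so large that the matrices of type (I) are uniformly positive definite. The matrix of type (II) is positive definite for every $L>0$, because $y_1^2-Ly_1z+L^2z^2\ge\frac12(y_1^2+L^2z^2)$.

For $a\ge0$ and $b\le-1$ we have $\partial_b\psi(a,b)\le-2$. Hence

$$G_{\rm II}(y,z)\ge G_{\rm II}(y,0)+2Lz\qquad(y\in Y,\ z\ge0).$$

Let $L_0$ be a Lipschitz constant of $G_{\rm I}$ on $Y\times[0,1]$, and choose $L$ with $2\eta L>\max\{c,L_0+1\}$. Then

$$H(y,z)\ge H(y,0)+z\ \text{ on }Y\times[0,1],\qquad H>c\ \text{ on the rest of }\Re^n_+. \tag{13}$$

This proves (iii).

For the last assertion, choose cubes with $K\subset B'\subset\operatorname{int}B$, and a smooth $f\ge0$ with zero set $K$. The function $W\operatorname{dist}(y,B')^2$ is a sum of terms $\ell_+^2$. Add it to $4E\,\ell_+^2$ before choosing $D$ and $L$, with $W$ so large that it exceeds $c$ outside $B$. Then $H(y,0)\ge c$ for all $y\ge0$, with equality exactly on $K$. Now (13) shows that the solution set is $K\times\{0\}$. ∎

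The next two lemmas describe the effect of higher moments away from the boundary.

**Lemma 3** *Let $n=1$ and $2\le p<\infty$. If $s>p+1$ is not an integer, then the Hölder space $C^s[\alpha,\beta]$ is contained in $\mathcal K_p$.*

**Proof.** We verify (11). Let $\|u\|_{C^s}=1$, and put $U(t):=t^2u(1/t)$ on $J:=[1/\beta,1/\alpha]$. The map $u\mapsto U$ is an isomorphism of $C^s$ spaces and preserves $\mathcal Q$.

Put $\sigma=s-3$. We use the dyadic description of Hölder spaces [13, Chapter VI]. Every $v\in C^\sigma(\Re)$ is a sum $\sum_{j\ge0}v_j$ of smooth functions with

$$\sup|v_j^{(m)}|\le A_m2^{j(m-\sigma)},\qquad m=0,1,\dots, \tag{14}$$

where $A_m\le C_m\|v\|_{C^\sigma}$. Conversely, (14) implies $\|\sum_jv_j\|_{C^\sigma}\le C\max_{m\le\sigma+1}A_m$.

Apply this to an extension $v$ of $U'''$. Fix a smooth, compactly supported $\chi\ge0$ equal to $1$ on $J$, and put

$$w_j^+:=A_02^{-j\sigma}\chi,\qquad w_j^-:=w_j^++\chi v_j.$$

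These functions are nonnegative and satisfy bounds of the form (14). Also $U'''=\sum_j(w_j^--w_j^+)$ on $J$.

For $\Lambda\ge1$ and $\lambda_j=\Lambda2^j$, define

$$V(t):=\sum_{j,\pm}\frac1{8\lambda_j^2}\int h(\pm\lambda_j(t-\tau))\,w_j^\pm(\tau)\,d\tau.$$

The series converges in $C^3(J)$, with norm at most $C$. Since $x^2h(\pm\lambda(1/x-\tau))=\psi(x,\pm\lambda(1-\tau x))$, the function $x^2V(1/x)$ equals $G_\mu(x)$ for a measure $\mu$ with

$$|\mu|_p\le C\sum_j2^{-j\sigma}\lambda_j^{p-2}\le C\Lambda^{p-2}.$$

Here we used $\sigma>p-2$.

By (7),

$$V'''=\sum_j\big(w_j^-*\kappa_j^--w_j^+*\kappa_j^+\big),\qquad\kappa_j^\pm(t):=\lambda_j\kappa(\pm\lambda_jt).$$

Also by (7), $\sup|g-g*\kappa_j^\pm|\le C\lambda_j^{-1}\sup|g'|$ for smooth, compactly supported $g$. Thus, on $J$, the function $U'''-V'''$ is a series satisfying (14) with constants $C_m/\Lambda$. It follows that $U-V$ is a quadratic of norm at most $C$ plus a function of $C^s$ norm at most $C/\Lambda$. A large fixed $\Lambda$ gives (11). ∎

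**Lemma 4** *Under (A$_\infty$), the function $E\,\psi(x_i,F_i(x,\omega))$ is real analytic where $x_i>0$.*

**Proof.** Fix a real $\bar x$ with $\bar x_i>0$, and put $r(\omega):=\|(\bar x_i,F_i(\bar x,\omega))\|\ge\bar x_i$. Since $M$ is bounded, $\bar x$ has a complex neighborhood, independent of $\omega$, on which $|x_i^2+F_i^2-r^2|\le r^2/2$. There the integrand is holomorphic and bounded by the integrable function $Cr^2$. Its expectation is therefore holomorphic. ∎

## 3 The Sard Property of $G_{\rm FB}$

We begin with one tool for upper bounds and one for examples. For a cube $I$ and a fixed integer $k\ge1$, let

$$e_I(f):=\min_{\deg P\le k}\ \sup_I\|\nabla f-\nabla P\|.$$

This is a continuous seminorm on $C^1(I)$, so it is subadditive under integration. Sums over $I$ refer to the partition of a cube $B\subset\Re^d$ into equal cubes of side $r$.

**Lemma 5** *Let $f\in C^1(B)$, and let $V$ be its set of critical values.*

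*(i) If $s>0$ and $\sum_Ie_I(f)=O(r^{s-d-1})$ as $r\to0$, then $\dim_HV\le d/s$. If $s=d$ and the sum is $o(r^{-1})$, then $V$ is null.*

*(ii) If $f\in\mathcal R(B)$, then $\dim_HV\le d/3$, and $V$ is null when $d\le3$.*

**Proof.** On each $I$ take a minimizing polynomial $P$ that agrees with $f$ at one point. Then $|f-P|\le Cre_I(f)$ on $I$, and $\|\nabla P\|\le e_I(f)$ at the critical points of $f$. By Proposition 1, the critical values from $I$ are covered by a bounded number of intervals of length $Cre_I(f)$.

We may assume $\sigma:=d/s\le1$. Hölder's inequality gives

$$\sum_I\big(re_I(f)\big)^\sigma\le Cr^{-d(1-\sigma)}\Big(r\sum_Ie_I(f)\Big)^\sigma.$$

The right side is bounded in the first case of (i), and tends to zero in the second. This proves (i).

For (ii), take $k=2$ and $\ell\in\mathbb S$. We have $e_I(\ell_+^2)\le Cr$, and $e_I(\ell_+^2)=0$ except on the $O(r^{1-d})$ cubes that meet $\{\ell=0\}$. Hence $\sum_Ie_I(f)\le Cr^{2-d}\|f\|_{\mathcal R}$, and (i) applies with $s=3$. For $d=3$, Remark 1(iii) allows us to apply Proposition 2 to the right side of (4), multiplied by a cutoff equal to $1$ near $B$. ∎

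**Lemma 6** *Let $s>3$ be a noninteger, $0<\theta<1/2$ and $\zeta:=\theta^{s/d}$. There is $u\in C^s[1,4]$ such that the critical values of*

$$f(x):=\sum_{i=1}^d\zeta^{i-1}u(x_i) \tag{15}$$

*on $(1,4)^d$ contain an interval if $\zeta\ge1/2$, and have dimension at least $\log2/\log(1/\zeta)$ otherwise.*

**Proof.** Take the central Cantor set in $[2,3]$ with ratio $\theta$. At level $j\ge0$ it has $2^j$ gaps of length $(1-2\theta)\theta^j$. On each such gap, let $u'$ be a rescaled copy of a fixed smooth bump, with integral $\theta^{sj}$. Put $u'=0$ elsewhere, and $u(1)=0$.

The bumps have disjoint supports, and $u^{(m)}=O(\theta^{j(s-m)})$ on the gaps of level $j$ for $m\ge1$. Thus $u\in C^s$. At the Cantor point with binary address $(\epsilon_j)$, we have $u'=0$ and

$$u=\frac{1-\theta^s}{1-2\theta^s}\sum_{j\ge0}\epsilon_j\theta^{sj}.$$

The critical values of $f$ therefore contain a positive multiple of $\{\sum_{l\ge0}\epsilon_l\zeta^l:\epsilon_l\in\{0,1\}\}$. This set is an interval if $\zeta\ge1/2$, and a Cantor set of the stated dimension otherwise. ∎

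As $\theta\uparrow1/2$, Lemma 6 produces an interval if $d>s$, and dimensions approaching $d/s$ if $d\le s$.

**Theorem 3** *Let $2\le p\le\infty$ and $\Delta:=\max\{\frac{n-1}3,\frac n{p+1}\}$.*

*(i) If $\Delta\le1$, then under (A$_p$) the set $\Sigma$ is null and $\dim_H\Sigma\le\Delta$. No smaller number bounds the dimension for all such problems.*

*(ii) If $\Delta>1$, then $\Sigma$ contains an interval for some SLCP satisfying (A$_p$). For $n\ge5$, this SLCP can be chosen strongly monotone with bounded $M$ and $q$.*

**Proof.** A stationary point of (2) is a critical point of the restriction of $G_{\rm FB}$ to the open face containing it. By Lemmas 1 and 5(ii), the proper faces contribute a set of dimension at most $(n-1)/3$, which is null when $n\le4$.

Now take a cube $B$ inside the open orthant. Suppose that $p<\infty$, and fix an integer $k>p$. For affine $\ell$, put

$$f_\ell(x):=\psi(x_i,\ell(x)),\qquad\lambda:=1+\|\nabla\ell\|,\qquad m_I:=1+\min_I|\ell|.$$

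Since $x_i$ is bounded away from zero, (3) gives $\|D^jf_\ell\|\le C\lambda^jm_I^{2-j}$ on $I$ for $2\le j\le k+1$. Taylor's formula with $j=2$ and with $j=k+1$ yields

$$e_I(f_\ell)\le Cr\lambda^2\min\{1,r\lambda/m_I\}^{k-1}.$$

For $t\ge1$, at most $Cr^{-n}(r+t/\lambda)$ cubes have $m_I\le t$. This is trivial if $\lambda\le2$. Otherwise, these cubes meet a slab of width at most $4t/\lambda$.

Sum over the dyadic levels $t=2^j\max\{1,r\lambda\}$, $j\ge0$. Since $k\ge3$, we get

$$\sum_Ie_I(f_\ell)\le Cr^{2-n}\lambda^2\min\{1,r\lambda\}^{k-2}\le Cr^{p-n}\lambda^p\min\{1,r\lambda\}^{k-p}.$$

By (A$_p$) and dominated convergence, $\sum_Ie_I(G_{\rm FB})=o(r^{p-n})$. Lemma 5(i) with $s=p+1$ shows that the open orthant contributes a set of dimension at most $n/(p+1)$, which is null when $n\le p+1$. If $M$ is bounded, this holds for every finite $p$. The upper bounds are proved.

For the examples, first let $n\ge2$ and take (15) with $d=n-1$ and $s>3$. This function belongs to $\mathcal R([1,4]^{n-1})$ by Remark 1(ii). Theorem 2(iii) turns its critical points into stationary points of (2) for a strongly monotone SLCP with bounded data. Taking $s$ near $3$ and $\theta$ near $1/2$, we get dimensions approaching $(n-1)/3$ if $n\le4$, and an interval if $n\ge5$.

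Next let $p<\infty$, and take (15) with $d=n$ and $s>p+1$. Applying Lemma 3 in each row, we see that $f\in\mathcal K_p$. Taking $s$ near $p+1$ and $\theta$ near $1/2$, we get dimensions approaching $n/(p+1)$ if $n\le p+1$, and an interval if $n>p+1$. ∎

Problems with a fixed matrix are singled out in [5]. For them, each nonanalytic term depends on only one linear form, and the threshold rises.

**Theorem 4** *Consider SLCPs with deterministic $M$ and $E\|q\|^2<\infty$.*

*(i) If $n\le7$, then $\Sigma$ is null and $\dim_H\Sigma\le\frac13\lfloor n/2\rfloor$. No smaller number bounds the dimension for all such problems.*

*(ii) If $n\ge8$, then $\Sigma$ contains an interval for some such problem with bounded $q$.*

**Proof.** Let $n\le7$, and consider the open face with support $J$, where $|J|=d$. On this face,

$$G_{\rm FB}=\sum_{i\in J}E\,\psi(x_i,F_i)+4\sum_{i\notin J}E\,(F_i)_-^2.$$

The first sum is analytic by Lemma 4. The second depends only on $m\le\min\{d,n-d\}\le\lfloor n/2\rfloor\le3$ independent linear forms. In suitable linear coordinates $(y,z)\in\Re^m\times\Re^{d-m}$, we therefore have

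$$G_{\rm FB}=a(y,z)+v(y),$$

where $a$ is analytic and $v$ has the form (4).

All critical points lie in the analytic set $Z:=\{\nabla_za=0\}$. An analytic set is a countable union of connected analytic submanifolds [2]. On each of these, the projection $\pi(y,z)=y$ has maximal rank off a proper analytic subset. By induction on dimension and the rank theorem, $Z$ is covered by countably many submanifolds $Z'$ such that $\pi:Z'\to Y$ is a submersion with connected fibres onto a submanifold $Y\subset\Re^m$.

Since $\nabla_za=0$ on $Z'$, the function $a$ is constant on these fibres. So $a=\tilde a\circ\pi$ on $Z'$, with $\tilde a$ smooth. A critical value of $G_{\rm FB}$ attained on $Z'$ is then a critical value of $(\tilde a+v)|_Y$. Put $e=\dim Y$. If $e=0$, there is only one value. Otherwise there are two cases.

- If $e=m$, Lemma 5(ii) shows that these values form a null set of dimension at most $m/3$.
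- If $e<m$, the function $(\tilde a+v)|_Y$ is $C^{1,1}$ in local coordinates. Lemma 5(i) with $k=1$ and $s=2$ bounds the dimension by $e/2\le m/3$. This is less than $1$ unless $e=2$, and for $e=2$ the set is null by Proposition 2.

The upper bounds follow.

For the examples, let $u\in C^3[1,4]$ and consider the two-variable problem

$$F_1=\gamma+\gamma^3y+Lz,\qquad F_2=y-\tau,$$

in which only $\tau$ is random. Then $G_{\rm FB}(y,0)=S_\gamma(y)+4E(\tau-y)_+^2$.

Put $g:=\gamma^2-S_\gamma+\varepsilon u$. By (9), for small $\gamma$ and then all small $\varepsilon$, we have $g'<0$, $0<g''\le8$ and $g'''<0$ on $[1,4]$. Let $\tau$ have density $-g'''/8$ on $[1,4]$ and an atom of mass $g''(4)/8$ at $4-g'(4)/g''(4)>4$. Put the remaining mass $1-g''(1)/8$ at $0$.

Taylor's formula at $4$ shows that $4E(\tau-y)_+^2-g(y)$ is constant on $[1,4]$. Hence $G_{\rm FB}(y,0)=c+\varepsilon u(y)$ there. Since $\partial_b\psi(a,b)>0$ for $a,b>0$, a large $L$ makes $\partial_zG_{\rm FB}(y,0)>0$ on $[1,4]$.

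Take the direct sum of $d=\lfloor n/2\rfloor$ such problems, built with a common $\varepsilon$ from the terms $\zeta^{i-1}u$ of (15). If $n$ is odd, add the row $F_n=x_n$. The critical points of (15), padded with zeros, are stationary for (2). Taking $s$ near $3$ and $\theta$ near $1/2$, we obtain dimensions approaching $d/3$ if $d\le3$, and an interval if $d\ge4$. ∎

**Remark 2.** (i) By Lemma 4, a nonanalytic $f$ in Theorem 1 requires an unbounded matrix, whereas Theorem 2 needs only bounded data. These two sources of irregularity account for the two terms in the definition of $\Delta$.

(ii) In the last part of Theorem 2, take $K=\{\bar y\}$ and $f(y)=\exp(-\|y-\bar y\|^{-2})$, with $f(\bar y)=0$. The SLCP is then strongly monotone with bounded data, and (2) has the unique solution $\bar x=(\bar y,0)$. Yet no inequality $G_{\rm FB}(x)-G_{\rm FB}(\bar x)\ge c\|x-\bar x\|^t$ with $c,t>0$ holds for all feasible $x$ near $\bar x$. So strong monotonicity does not supply the second-order conditions under which the $SC^1$ property yields superlinear convergence of SQP methods.
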